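# On a Root-n Rate, Uniform in the Number of Monitoring Dates, for the Optimal Importance Sampling Parameters of Monotone Payoffs on Positively Dependent Lévy Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for the variance-minimizing time-dependent Esscher measure change for a path-dependent derivative. Sample average approximation (SAA) finds the optimal parameter at rate $n^{-1/2}$, but its error grows with the number of monitoring dates, and it can be inconsistent in continuous time. We remove this dependence for monotone payoffs, which may be discontinuous, and for a larger class containing the single-barrier options. With $n$ payoff evaluations at adaptively chosen paths, our algorithm has mean square error and expected excess variance $O(1/n)$, uniformly in the dates and also under continuous monitoring. We assume that the Lévy process is nondegenerate and either one-dimensional or positively dependent, that the parameter takes values in a box, and that exponential growth and moment conditions hold. Only payoff evaluations are counted as cost. A lower bound for Brownian motion shows that the order $1/n$ is optimal.

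*Keywords:* importance sampling; sample average approximation; Esscher transform; monotone payoffs; multilevel Monte Carlo; Lévy processes

## 1. Introduction

Path-dependent derivatives on Lévy processes are usually priced by simulation, and the Esscher measure change is a standard way to reduce the variance. Choosing its parameter is a convex stochastic optimization problem. Su and Fu [2] treated the Brownian case by stochastic approximation, and Kawai [3] treated Lévy processes. Jourdain and Lelong [4] used SAA for normal vectors and proved a central limit theorem, and Badouraly Kassim et al. [5] extended their approach to jump diffusions. For general Lévy processes, Jiang, Fu and Xu [1, Theorem 2] showed that the SAA solution and value converge at rate $O_p(n^{-1/2})$.

These results fix the dimension of the parameter. An option with $M$ monitoring dates needs a parameter for each date, and SAA can then leave an excess variance of order $M/n$. Restricting the parameter to a subspace, as in [4] and in Lemaire and Pagès [6], gives up the optimum. Genin and Tankov [7] allowed a time-dependent Esscher parameter, but minimized a large deviations proxy for the variance. Arandjelović et al. [8] proved that neural networks can approximate the optimal drift in Gaussian models. For smooth Brownian payoffs, pathwise derivatives as in [2] give a better gradient estimator, but they fail for digital and barrier options.

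We prove that both rates of [1, Theorem 2] can be attained for the infinite-dimensional problem, in mean square and for every $n$. The constant does not depend on the monitoring dates, and there is no logarithmic loss. To our knowledge, no such rate was known for discontinuous payoffs, even for Brownian motion. We need monotonicity of the payoff or a suitable monotone decomposition, positive dependence of the coordinates of the process, a box constraint, and exponential growth and moment bounds. For a fixed $M$, the theorem of [1] also covers payoffs and processes outside this class.

The gain comes from evaluating the payoff at dependent paths. We raise a simulated path by many small increasing perturbations and use bisection to find one that changes the payoff. A second bisection finds how long this perturbation can be delayed and still have that effect. The two searches give information on the gradient at all dates at once.

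Several ingredients are borrowed. Increasing chains, and bisection along them, are used for monotone Boolean functions by Ron et al. [9] and by Rubinfeld and Vasilyan [10]. Our gradient formula is of the Margulis–Russo type studied by Last [11]. The multilevel summation follows Heinrich [12], sampling under the opposite Esscher parameter follows [6], and growing sample sizes follow Friedlander and Schmidt [13]. Monotone decompositions of payoffs appear, for another purpose, in [4].

Section 2 states the problem and the assumptions. Section 3 proves the upper and lower bounds, gives the algorithm, and checks the assumptions for common options. Section 4 concludes.

## 2. Preliminaries

### 2.1. Lévy process models

Let $X$ be a $d$-dimensional Lévy process on $[0,1]$ under $\mathbb P_0$, with Gaussian covariance matrix $\Sigma$, Lévy measure $\nu$, and $\varphi(u)=\log\mathbb E_0e^{\langle u,X_1\rangle}$. We write $|y|=\sum_i|y_i|$ and $\|x\|_\infty=\sup_t|x_t|$. The norm and inner product of $L^2([0,1];\mathbb R^d)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Vectors are ordered coordinatewise, and càdlàg paths pointwise. A measurable functional $H$ is *increasing* if $x\le x'$ implies $H(x)\le H(x')$.

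Our assumption on the process is the following. We call its sign conditions *positive dependence*.

**(A1)** The entries of $\Sigma$ are nonnegative, and $\nu$ is concentrated on $\{y\ge0\}\cup\{y\le0\}$. Moreover, $\mathbb E_0e^{c|X_1|}<\infty$ for a given $c>0$, and $\mathrm{Cov}(X_1)$ is nonsingular.

For measurable $\theta$ on $[0,1]$ with values in a compact subset of $(-c,c)^d$, the Esscher measure is
$$
\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp\Big(\int_0^1\langle\theta(t),dX_t\rangle-\int_0^1\varphi(\theta(t))\,dt\Big).
$$
Under $\mathbb P_\theta$,
$$
X_t=\int_0^t\nabla\varphi(\theta(s))\,ds+\bar X_t,\qquad \bar X_t=W_t+\int_0^t\!\!\int y\,\tilde{\mathcal N}(ds,dy).
$$
Here $W$ is a Brownian motion with covariance $\Sigma$, and $\tilde{\mathcal N}$ is an independent compensated Poisson measure with intensity $e^{\langle\theta(s),y\rangle}\nu(dy)ds$.

### 2.2. Importance sampling and the optimization problem

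Fix $0<B<c$ and a product of closed intervals $\Lambda\subseteq[-B,B]^d$. Let $C$ and $\Theta$ be the sets of measurable functions from $[0,1]$ to $\Lambda$ and to $[-B,B]^d$, respectively. For a payoff $F$ with mean $V=\mathbb E_0F(X)$, the importance sampling estimator under $\mathbb P_\lambda$ has variance $f(\lambda)-V^2$, where
$$
f(\lambda)=\mathbb E_0\Big[F^2\frac{d\mathbb P_0}{d\mathbb P_\lambda}\Big]=e^{\Gamma(\lambda)}\,\mathbb E_{-\lambda}F^2,\qquad
\Gamma(\lambda)=\int_0^1\big(\varphi(\lambda)+\varphi(-\lambda)\big)dt. \tag{1}
$$
We seek $v^*=\min_Cf$ and the minimizer $\lambda^*$. For constants $A>0$ and $\kappa\ge0$ with $B+2\kappa<c$, we assume:

**(A2)** $F^2=H_1-H_2$, where $H_1,H_2$ are increasing, $|H_l(x)|\le Ae^{\kappa\|x\|_\infty}$, and $\mathbb E_0|F|\ge1/A$.

**(A3)** At least one of $H_1,H_2$ satisfies $\mathbb E_\theta[H_l(X+s\mathbf 1)-H_l(X-s\mathbf 1)]\le As$ for all $\theta\in\Theta$ and $0<s\le1$. Here $\mathbf 1$ is the constant path $(1,\dots,1)$.

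If $F$ is nonnegative and monotone, one of $H_1,H_2$ can be taken to be zero, and (A3) is automatic.

An *evaluation* returns $H_1(x)$ and $H_2(x)$ at a path $x$ of our choice. The model is known, and simulating from it is not charged. We write $\mathbb E$ for expectation over the randomness of an algorithm. The letter $K$ denotes constants depending only on the law of $X$ and on $A,B,c,\kappa$.

**Remark 1.** If $F$ depends on $M$ dates and $\lambda$ is constant between them, this is the problem of [1] for the vector of increments. SAA minimizes $f_n$, the average of $F^2\,d\mathbb P_0/d\mathbb P_\lambda$ over $n$ independent paths.

Take standard Brownian motion, $F=1$, $\Lambda=[-1,1]$ and equally spaced dates, so that $f(\lambda)=e^{\|\lambda\|^2}$. By [4, Proposition 1.2], $n$ times the excess variance of the SAA solution converges in law to $\chi^2_M/4$. Over all of $C$, $\inf f_n=0$ a.s. for every $n$, although $v^*=1$. To see this, let $\lambda$ on each interval be the sign of the sum of the $n$ sampled increments. Then $\int\lambda\,dX\to\infty$ in probability as $M\to\infty$, for each of the $n$ paths.

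## 3. Main Results

### 3.1. The SAA-bisection method

For $\lambda\in C$ and $\theta=-\lambda$, define $m_l\in L^2$ by $(m_l,g)=\mathbb E_\theta[H_l\int\langle g,d\bar X\rangle]$, and put
$$
\nabla f(\lambda)=e^{\Gamma(\lambda)}\Big[\big(\nabla\varphi(\lambda)-\nabla\varphi(-\lambda)\big)\mathbb E_\theta F^2-m_1+m_2\Big]. \tag{2}
$$

**Lemma 1.** *Under (A1) and (A2), $f\le K$ on $C$. There are constants $\alpha>0$ and $L\ge2\alpha$, with the same dependence as $K$, such that for $\lambda,\lambda'\in C$,*
$$
\frac\alpha2\|\lambda'-\lambda\|^2\le f(\lambda')-f(\lambda)-(\nabla f(\lambda),\lambda'-\lambda)\le\frac L2\|\lambda'-\lambda\|^2. \tag{3}
$$
*In particular, $\lambda^*$ exists and is unique.*

*Proof.* We have $\|X\|_\infty=\max_\varsigma\sup_t\langle\varsigma,X_t\rangle$, where $\varsigma$ ranges over $\{-1,1\}^d$. Doob's $L^2$ inequality for the density process of $\mathbb P_{\theta+a\varsigma/2}$ with respect to $\mathbb P_\theta$ gives
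$$
\sup_{\theta\in\Theta}\mathbb E_\theta e^{a\|X\|_\infty}<\infty\qquad(0\le a<c-B). \tag{4}
$$
Hence $f\le K$. The same holds with a slightly larger $B$, so we may differentiate under the expectation along segments in $C$. In a direction $g=\lambda'-\lambda$, the first derivative is $(\nabla f(\lambda),g)$. With $G_t=\int_0^t\langle g,dX\rangle$, the second derivative is
$$
e^{\Gamma(\lambda)}\mathbb E_{-\lambda}\Big[F^2\Big\{\int\langle g,\nabla^2\varphi(\lambda)g\rangle dt+\Big(\int\langle g,\nabla\varphi(\lambda)\rangle dt-G_1\Big)^2\Big\}\Big].
$$
This is at least $\alpha\|g\|^2$, because $f\ge(\mathbb E_0|F|)^2$ and $\nabla^2\varphi$ is uniformly positive definite on $\Lambda$.

For the upper bound, it suffices to prove $\mathbb E_\theta[e^{\kappa\|X\|_\infty}G_1^2]\le K\|g\|^2$. Fix $\kappa'\in(\kappa,c-B)$, a sign vector $\varsigma$ and an integer $k\ge0$. Let $\tau=1\wedge\inf\{t:\langle\varsigma,X_t\rangle>k\}$, and let $Z$ be the density process of $\mathbb P_{\theta+\kappa'\varsigma}$ with respect to $\mathbb P_\theta$. Then
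$$
\mathbb E_\theta\big[G_1^2;\ \sup_t\langle\varsigma,X_t\rangle>k\big]\le Ke^{-\kappa'k}\,\mathbb E_\theta\big[Z_\tau\{G_\tau^2+(G_1-G_\tau)^2\}\big]\le Ke^{-\kappa'k}\|g\|^2 .
$$
The last step uses $\mathbb E_{\theta+\kappa'\varsigma}\sup_tG_t^2\le K\|g\|^2$ and $\mathbb E_\theta[(G_1-G_\tau)^2\mid\mathcal F_\tau]\le K\|g\|^2$. Multiplying by $e^{\kappa(k+1)}$, summing over $k$ and $\varsigma$, and adding $\mathbb E_\theta G_1^2$ proves (3). Finally, $f$ is continuous and strongly convex on the closed convex set $C$, so it has a unique minimizer. $\square$

The difficulty is to estimate $m_1$ and $m_2$. In Lemmas 2–4 we assume (A1) and (A2), and fix $\theta\in\Theta$, $H=H_l$ and a coordinate $i$ with unit vector $e_i$. We write $m$ for the $i$th coordinate of $m_l$. Put
$$
\psi(t,y)=\mathbb E_\theta\big[H(X+y1_{[t,1]})-H(X)\big],
$$
and define $\psi_0\in L^2[0,1]$ by $\int g\psi_0=\mathbb E_\theta[H\int g\,dW^i]$. For $0<t<1$ and $u\in[-B,B]^d$, define four functions:
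$$
\begin{aligned}
\mu^\pm(t,u)&=\tfrac12\psi_0(t)+\int_{\pm y\ge0,\ |y|\le1}y_ie^{\langle u,y\rangle}\psi(t,y)\,\nu(dy),\\
\bar\mu^\pm(t,u)&=\int_{\pm y\ge0,\ |y|>1}y_ie^{\langle u,y\rangle}\psi(t,y)\,\nu(dy).
\end{aligned}
$$
Keeping $u$ separate from $\theta(t)$ lets us avoid any regularity assumption on $\theta$.

**Lemma 2.** *For a suitable version of $\psi_0$, each of the four functions is finite, nonnegative and nonincreasing in $t$. Each is continuous in $t$ outside a countable set that does not depend on $u$. Their sum at $u=\theta(t)$ is a version of $m(t)$. If $H$ satisfies the bound in (A3), then $m\le K$.*

*Proof.* By the Cameron–Martin formula, $\int g\psi_0$ is the derivative at $s=0$ of $\mathbb E_\theta H(X+s\Sigma e_i\int_0^\cdot g)$. Since $\Sigma e_i\ge0$, it is nonnegative whenever $\int_0^tg\ge0$ for all $t$. Taking $g=1_I/|I|$, and then $g=1_I/|I|-1_{I'}/|I'|$ for an interval $I$ to the left of $I'$, shows that $\psi_0$ has a nonnegative nonincreasing version. By (A1), $y_i\psi(t,y)$ is also nonnegative and nonincreasing in $t$.

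The Mecke formula, in the form of the first-order chaos identity [14, Chapter 18], says that $\psi$ is square integrable for the jump intensity and that
$$
\mathbb E_\theta\Big[H\iint\chi\,d\tilde{\mathcal N}\Big]=\iint\chi(t,y)\psi(t,y)e^{\langle\theta(t),y\rangle}\nu(dy)\,dt \tag{5}
$$
for every square integrable $\chi$. This identifies $m$. It also shows that $\mu^\pm$ is finite for almost every $t$, hence for every $t$ by monotonicity. Since $|\psi(t,y)|\le Ke^{\kappa|y|}$ and $\int_{|y|>1}e^{c|y|}\nu(dy)<\infty$, we have $\bar\mu^\pm\le K$.

All contributions to a jump in $t$ have the same sign, and $e^{\langle u,y\rangle}>0$. Whether a jump occurs therefore does not depend on $u$. Finally, the bound in (A3) gives $\psi_0\le A|\Sigma e_i|$ and $|\psi(t,y)|\le A|y|$ for $|y|\le1$. $\square$

Fix $p>2$ with $B+p\kappa<c$, and fix $\gamma\in(1/p,1/2)$. The next lemma estimates all $2^j$ dyadic averages with $O(j)$ evaluations.

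**Lemma 3.** *Let $\mu$ be one of the four functions. Let $j\ge1$, $h=2^{-j}$ and $I_k=((k-1)h,kh]$, and let $\mu_k(u)$ be the average of $\mu(\cdot,u)$ over $I_k$. With at most $Kj$ evaluations, one can generate variables $R_k(u)$ and*
$$
Z_k(u)=\Xi(u)\,\beta_k\,1\{\ell\le k\le\tau\},
$$
*simultaneously for all $k\le2^j$ and $u\in[-B,B]^d$, such that:*

*(i) $\mathbb E[Z_k(u)+R_k(u)]=\mu_k(u)$ and $\mathbb ER_k(u)^2\le Kh^2$;*

*(ii) $\Xi(u)\ge0$, $\mathbb E\sup_u\Xi(u)^p\le K$, and the random indices $\ell,\tau$ do not depend on $u$;*

*(iii) $\beta_k$ is deterministic and nonincreasing, with $0\le\beta_k\le(kh)^{\gamma-1}$.*

*Proof.* Replacing $X,\theta,u,H(x)$ by $-X,-\theta,-u,-H(-x)$ exchanges the two signs, so we treat only $\bar\mu^+$ and $\mu^+$. Draw $X$ from $\mathbb P_\theta$. Whenever the interval for the uniform variable $U$ below is empty, set $\Xi=0$.

*Step 1: large jumps.* Let $a$ be the mass of $e^{B|y|}\nu(dy)$ on $\{y\ge0,|y|>1\}$. If $a=0$, then $\bar\mu^+=0$. Otherwise draw $y$ from the normalized measure and $s$ uniformly from $(0,h]$. The paths $x^k=X+y1_{[(k-1)h+s,1]}$ decrease in $k$. Draw $U$ uniformly from $(H(X),H(x^1)]$, and find by bisection the last index $\tau$ with $H(x^\tau)\ge U$. Put $\ell=1$, $\beta_k=1$, $R_k=0$ and
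$$
\Xi(u)=a\,y_ie^{\langle u,y\rangle-B|y|}\big(H(x^1)-H(X)\big).
$$
Integrating over $U$ gives (i). Property (ii) follows from (4) and $B+p\kappa<c$. This settles $\bar\mu^+$.

*Step 2: likelihood ratios.* Let $\nu_+$ be the restriction of $\nu$ to $\{y\ge0,|y|\le1\}$. Put $\chi_u(t,y)=y_ie^{\langle u-\theta(t),y\rangle}$ on this set and $\chi_u=0$ elsewhere, and let
$$
Y^u_t=\tfrac12W^i_t+\int_0^t\!\!\int\chi_u\,d\tilde{\mathcal N}.
$$
By (5), its increment over $I_k$ satisfies $\mathbb E_\theta[H\,Y^u(I_k)]=h\mu_k(u)$.

For a step function $\rho\ge0$, let $D^{\rho,u}_t$ be the stochastic exponential of $\int\rho\,dY^u$. Its terminal value $D^{\rho,u}>0$ is given by
$$
\log D^{\rho,u}=\int\rho\,dY^u-\frac{\Sigma_{ii}}8\int\rho^2+\sum_t\big\{\log(1+\rho\,\Delta Y^u_t)-\rho\,\Delta Y^u_t\big\}. \tag{6}
$$
By Girsanov's theorem [15, Chapter III], $D^{\rho,u}$ is the density with respect to $\mathbb P_\theta$ of the law of $X+S$. Here $S$ is an independent increasing process with drift $\frac12\rho(t)\Sigma e_i$ and Poisson jumps of intensity $\rho(t)y_ie^{\langle u,y\rangle}\nu_+(dy)dt$. These jumps are summable because $\int|y|^2\nu_+(dy)<\infty$.

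We need three properties of this density.

(a) By (6), $\log D^{\rho,u}$ is concave in $\rho$.

(b) Viewing the density as a functional of the path, $D^{\rho,u}(X+S)\ge D^{\rho,u}(X)$ a.s. Indeed, $X$ and $S$ have no common jumps, the drift of $S$ increases $\int\rho\,dW^i$, and each jump of $S$ adds $\log(1+\rho\chi_u)\ge0$ to (6).

(c) For $q>1$, $\mathbb E_\theta\sup_t(D_t^{\rho,u})^{-q}\le K_q\exp(K_q\int\rho^2)$. Indeed, the exponential formula gives
$$
\log\mathbb E_\theta(D^{\rho,u})^{-q}=\frac{q(q+1)}8\Sigma_{ii}\int\rho^2+\iint\big\{(1+\rho\chi_u)^{-q}-1+q\rho\chi_u\big\}e^{\langle\theta,y\rangle}\nu(dy)dt .
$$
The expression in braces is at most $q(q+1)\rho^2\chi_u^2/2$, and Doob's inequality applies to the submartingale $1/D_t^{\rho,u}$.

*Step 3: packets.* Put $\delta=h^2$. A *packet* is a copy $S$ of the increasing process above with $\rho=\delta1_{I_1}$ and $u=0$. Let $S^{(k)}$ be the packet delayed by $(k-1)h$, so that $S^{(1)}\ge S^{(2)}\ge\dots\ge0$. If $s$ is its total increment, put
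$$
w(u)=e^{\langle u,s\rangle}/\mathbb Ee^{\langle u,s\rangle}\le Ke^{B|s|}.
$$
Weighting by $w(u)$ changes the parameter of the packet from $0$ to $u$. Hence, with $D_k^u=D^{\delta1_{I_k},u}$,
$$
\mathbb E\big[w(u)\{H(X+S^{(k)})-H(X)\}\big]=\mathbb E_\theta[H(D_k^u-1)]. \tag{7}
$$
Define
$$
R_k(u)=\frac{H(X)}h\Big(Y^u(I_k)-\frac{D_k^u-1}\delta\Big).
$$
Let $\zeta=1+|Y^u(I_k)|+[Y^u]_1$. By (6), $|\log D_k^u-\delta Y^u(I_k)|\le\delta^2[Y^u]_1/2$, and so $|D_k^u-1-\delta Y^u(I_k)|\le\delta^2\zeta^2e^\zeta$. The martingale $Y^u$ has independent increments, and its jumps and variance are bounded by $K$. Thus every exponential moment of $\zeta$ is bounded uniformly in $j,k,u,\theta$. Hölder's inequality and (4) give $\mathbb ER_k(u)^2\le K\delta^2/h^2=Kh^2$.

*Step 4: two bisections.* Assign $\lceil(kh)^{-\gamma}/\delta\rceil$ independent packets to each cell $I_k$. Number them $S_1,\dots,S_N$ in the order of the cells; then $N\le Kh^{-3}$. Let $\ell(r)$ be the cell of packet $r$, and $N_k$ the number of packets in the first $k$ cells. Since $N_k\ge k(kh)^{-\gamma}/\delta$, the numbers $\beta_k=1/(N_k\delta h)$ satisfy (iii).

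Form the increasing chain
$$
X^r=X+\sum_{r'\le r}S_{r'}^{(\ell(r'))},\qquad 0\le r\le N.
$$
The law of $X^r$ has density $D^{\rho_r,0}$, where $\rho_r=\delta\sum_{r'\le r}1_{I_{\ell(r')}}$.

Draw $U$ uniformly from $(H(X^0),H(X^N)]$. By bisection, find the index $r$ with $H(X^{r-1})<U\le H(X^r)$, and put $\ell=\ell(r)$. By a second bisection, find the last $\tau\ge\ell$ with $H(X^{r-1}+S_r^{(\tau)})\ge U$. This takes at most $Kj$ evaluations. With $w_r$ the weight of $S_r$, set
$$
\Xi(u)=\frac{\big(H(X^N)-H(X^0)\big)\,w_r(u)}{D^{\rho_{r-1},0}(X^{r-1})}.
$$

If $r\le N_k$, then $X^{r-1}\le X^{r-1}+S_r^{(k)}\le X^r$. The event that this $r$ is selected and $\ell\le k\le\tau$ is therefore exactly $\{H(X^{r-1})<U\le H(X^{r-1}+S_r^{(k)})\}$. Selecting $r>N_k$ gives $Z_k=0$. Integrating over $U$, we obtain
$$
\mathbb EZ_k(u)=\beta_k\sum_{r\le N_k}\mathbb E\Big[\frac{w_r(u)\{H(X^{r-1}+S_r^{(k)})-H(X^{r-1})\}}{D^{\rho_{r-1},0}(X^{r-1})}\Big].
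$$
In each term, $S_r$ is independent of $X^{r-1}$, and the denominator changes the law of $X^{r-1}$ back to $\mathbb P_\theta$. Each term thus equals (7), and $\mathbb EZ_k(u)=\mathbb E_\theta[H(D_k^u-1)]/(\delta h)$. Adding $\mathbb ER_k(u)$ proves (i).

*Step 5: moments.* Each $\rho_r$ is a convex combination of $\rho_N1_{(0,(k-1)h]}$ and $\rho_N1_{(0,kh]}$ for some $k$. By (b) and then (a),
$$
\max_r\frac1{D^{\rho_r,0}(X^r)}\le D^*:=\sup_t\frac1{D_t^{\rho_N,0}(X)}.
$$
Now $\rho_N(t)\le2t^{-\gamma}$ and $\gamma<1/2$, so (c) bounds every moment of $D^*$ uniformly in $j$. The total added mass $\sigma=|X^N_1-X_1|$ satisfies $\log\mathbb Ee^{q\sigma}\le K_q\int\rho_N$ for every $q>0$. Finally,
$$
\sup_u\Xi(u)\le Ke^{\kappa\|X\|_\infty}e^{(\kappa+B)\sigma}D^*.
$$
Since $B+p\kappa<c$, Hölder's inequality and (4) prove (ii). $\square$

The function $m$ may be unbounded near $t=0$, so we estimate it in a weighted norm. This will suffice, because a large gradient pushes the parameter to the boundary of $\Lambda$.

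**Lemma 4.** *For every $b\ge1$, at most $Kb$ evaluations produce an estimator $\hat m$ with*
$$
\mathbb E\int_0^1\frac{(\hat m(t)-m(t))^2}{1+m(t)}\,dt\le\frac Kb .
$$

*Proof.* It suffices to estimate each of the four functions $\mu(t,\theta(t))$ to this accuracy. At level $j$, extend all arrays by zero for $k>2^j$. For $t\in I_k$, put $a_j(t)=\mu_{k+1}(\theta(t))$, the average over the *next* cell, and put $a_0=0$. By Lemma 2, $a_j(t)\to\mu(t,\theta(t))$ for almost every $t$.

For $t\in I_k$, let $k'=2\lceil k/2\rceil+1\in\{k+1,k+2\}$ and
$$
\partial Z(t)=\big(Z_{k+1}-\tfrac12Z_{k'}-\tfrac12Z_{k'+1}\big)(\theta(t)).
$$
Define $\partial R$ in the same way. By Lemma 3(i), $\xi_j=\partial Z+\partial R$ has mean $a_j-a_{j-1}$, and $\mathbb E\int(\partial R)^2\le Kh^2$.

The sequence $\beta_k1\{\ell\le k\le\tau\}$ has total variation at most $2\beta_1\le2h^{\gamma-1}$. Hence
$$
\mathbb E\int|\partial Z|\,dt\le Kh^\gamma. \tag{8}
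$$
Since $\gamma>1/p$, we can fix $q\in(2,p)$ such that $\vartheta=(1-\gamma)p(q-1)/(p-1)<1$. Let $Z$ be any of the three variables in $\partial Z(t)$. Its cell lies to the right of $t$, so Lemmas 2 and 3 give $\mathbb EZ\le m(t)+Kh$ and $\mathbb EZ^p\le Kt^{-(1-\gamma)p}$. As $Z\ge0$, Hölder's inequality yields
$$
\mathbb EZ^q\le(\mathbb EZ)^{\frac{p-q}{p-1}}(\mathbb EZ^p)^{\frac{q-1}{p-1}}\le K(1+m(t))\,t^{-\vartheta}.
$$
Thus $\mathbb E\int|\partial Z|^q/(1+m)\,dt\le K$. Interpolating between this bound and (8) gives
$$
\mathbb E\int\frac{\xi_j^2}{1+m}\,dt\le K2^{-\epsilon j},\qquad \epsilon=\gamma\,\frac{q-2}{q-1}>0. \tag{9}
$$

Put $n_j=\lfloor b2^{-\epsilon j/2}\rfloor$, and let $J\ge0$ be the last index with $n_J\ge1$. For each $1\le j\le J$, average $n_j$ copies of $\xi_j$, with all copies independent, and add these averages. The cost is at most $K\sum_jjn_j\le Kb$. By (9), the weighted variance is at most $K\sum_{j\le J}2^{-\epsilon j}/n_j\le K/b$. The bias is $-\sum_{j>J}\mathbb E\xi_j$, whose weighted norm is at most $K2^{-\epsilon(J+1)/2}\le K/b$. $\square$

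Let $\widehat\nabla_bf(\lambda)$ be the sample average approximation of (2) obtained as follows. Apply Lemma 4 to each coordinate of $m_1$ and $m_2$, and replace $\mathbb E_{-\lambda}F^2$ by an average over $\lceil b\rceil$ independent paths. Let $\Pi$ be the pointwise projection onto $\Lambda$, and put $\eta=\alpha/L$. From any $\lambda_0\in C$, iterate with fresh samples:
$$
\lambda_{s+1}=\Pi\big(\lambda_s-L^{-1}\widehat\nabla_{b_s}f(\lambda_s)\big),\qquad b_s=(1-\eta)^{-s/2}. \tag{10}
$$
Steps $0,\dots,s$ use at most $K_0b_s$ evaluations, for a constant $K_0$. Given a budget $n$, let $\hat\lambda_n=\lambda_s$ for the first $s$ with $K_0b_s>n/2$. Let $\hat v_n$ be $e^{\Gamma(\hat\lambda_n)}$ times the average of $F^2$ over $\lfloor n/2\rfloor$ new paths drawn from $\mathbb P_{-\hat\lambda_n}$.

**Theorem 1.** *Suppose that (A1)–(A3) hold, with $B+2\kappa<c$. For every $n\ge2$, the estimators $\hat\lambda_n\in C$ and $\hat v_n$ use at most $n$ evaluations and satisfy*
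$$
\mathbb E\big[f(\hat\lambda_n)-v^*\big]\le\frac Kn,\qquad \mathbb E\|\hat\lambda_n-\lambda^*\|^2\le\frac Kn,\qquad \mathbb E(\hat v_n-v^*)^2\le\frac Kn,
$$
*where $K$ depends only on the law of $X$ and on $A,B,c,\kappa$.*

*Proof.* We start with a scalar inequality. Let $x,\hat x$ be the projections of real numbers $z,\hat z$ onto a closed interval in $[-B,B]$. Then
$$
|\hat x-x|\le(4B+2)\,\frac{|\hat z-z|}{1+|z|}.
$$
For $|z|\le2B+1$, this holds because projection is 1-Lipschitz. For larger $|z|$, $\hat x\ne x$ forces $|\hat z-z|\ge|z|-B\ge(1+|z|)/2$, while $|\hat x-x|\le2B$. Since $|\hat x-\hat z|\le|x-\hat z|$, it follows that
$$
(\hat x-z)^2-(x-z)^2\le2(\hat x-x)(\hat z-z)\le K\frac{(\hat z-z)^2}{1+|z|}. \tag{11}
$$

Now condition on $\lambda_s=\lambda$, and put $z=\lambda-\nabla f(\lambda)/L$ and $\hat z=\lambda-\widehat\nabla_{b_s}f(\lambda)/L$. By Lemma 2 and (A3), $m_1$ and $m_2$ are nonnegative and one of them is bounded by $K$. So (2) gives $1+m_1^i+m_2^i\le K(1+|z^i|)$ in each coordinate $i$. By Lemma 4 and (4),
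$$
\mathbb E\sum_i\int\frac{(\hat z^i-z^i)^2}{1+|z^i|}\,dt\le\frac K{b_s}. \tag{12}
$$
The function $Q(x)=f(\lambda)+(\nabla f(\lambda),x-\lambda)+\frac L2\|x-\lambda\|^2$ equals $\frac L2\|x-z\|^2$ up to an additive constant. By (3), (11) and (12),
$$
\mathbb Ef(\lambda_{s+1})\le\mathbb EQ(\Pi\hat z)\le\min_CQ+K/b_s .
$$
The lower bound in (3) also gives
$$
\min_CQ\le Q\big(\lambda+\eta(\lambda^*-\lambda)\big)\le f(\lambda)-\eta\big(f(\lambda)-v^*\big).
$$
Removing the conditioning, $\varepsilon_s=\mathbb Ef(\lambda_s)-v^*$ satisfies $\varepsilon_{s+1}\le(1-\eta)\varepsilon_s+K(1-\eta)^{s/2}$. Hence $\varepsilon_s\le K/b_s$, and the stopping rule gives the first bound.

The second bound follows from (3) and $(\nabla f(\lambda^*),\hat\lambda_n-\lambda^*)\ge0$. Given $\hat\lambda_n$, the estimator $\hat v_n$ has mean $f(\hat\lambda_n)$ and variance at most $K/n$, by (1) and (4). Since $0\le f-v^*\le K$, the third bound follows from the first. $\square$

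**Corollary 1.** *Suppose in addition that $F$ depends only on the path at dates $0=t_0<t_1<\dots<t_M=1$. Then $\lambda^*$ is constant on each $(t_{k-1},t_k]$. The bounds of Theorem 1 remain true, with the same $K$ for all $M$, when $\hat\lambda_n$ is replaced by its averages over these intervals.*

*Proof.* Cyclically shifting the increments of $X$ within one interval preserves both the law of $X$ and the value $F(X)$. So $f$ is invariant under cyclic shifts of $\lambda$ within that interval. Averaging over the shifts does not increase $f$, by convexity. Uniqueness gives the first claim. The second follows because averaging is an orthogonal projection that fixes $\lambda^*$. $\square$

### 3.2. Optimality of the rate

The lower bound hides independent bits on the event that exactly one of many increasing conditions holds. This device comes from monotonicity testing; see Chen et al. [16].

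**Theorem 2.** *Let $X$ be standard one-dimensional Brownian motion and $\Lambda=[-1,1]$. Consider the increasing payoffs with $1\le F\le\sqrt2$ that depend on finitely many dates. There is a constant $c_1>0$ with the following property. For every $n\ge1$ and every randomized algorithm that makes at most $n$ adaptive evaluations and returns $\hat\lambda_n\in C$ and $\hat v_n$, the supremum over these payoffs of each of the three errors in Theorem 1 is at least $c_1/n$.*

*Proof.* For large $M$, put $t_l=\varepsilon^l$ for $1\le l\le M$. Choose $\varepsilon\le1/M$ so small that the law of $(X_{t_l}/\sqrt{t_l})_{l\le M}$ is within total variation distance $1/M$ of the standard normal law. Let $G_l=\{x:x_{t_l}>q\sqrt{t_l}\}$, with $q$ chosen so that $\mathbb P_0(G_l)=1/M$. Let $E_l$ be the event that only $G_l$ occurs, and $E_*$ the event that at least two of the $G_l$ occur. For $\omega\in\{0,1\}^M$, define $F_\omega>0$ by
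$$
F_\omega^2=1+1_{E_*}+1\{x_1>0\}\sum_l\omega_l1_{E_l}.
$$
This is one plus the indicator of the increasing set $E_*\cup\bigcup_{\omega_l=1}(G_l\cap\{x_1>0\})$.

Let the $\omega_l$ be independent Bernoulli($\pi$) variables. As $M\to\infty$, we have $\mathbb P_0(E_*)\to1-2/e$, and $\sum_l\omega_l\mathbb P_0(E_l)\to\pi/e$ in probability. Replace $\int_0^1\lambda\,dX$ by $\int_\varepsilon^1\lambda\,dX$, and $X_1$ by $X_1-X_\varepsilon$. By the Cauchy–Schwarz inequality, this changes the objective by $o(1)$, uniformly in $\lambda\in C$ and $\omega$. After the replacement, $E_*$ and the $E_l$ are independent of the other factors. The objective therefore converges in probability, uniformly on $C$, to that of the squared payoff
$$
c_0+(\pi/e)1\{x_1>0\},\qquad c_0=2-2/e.
$$
By strong convexity, the minimizers converge in norm, and the optimal values converge too.

By Corollary 1, the limiting minimizer is a constant $a(\pi)$. It minimizes $e^{a^2}(c_0+\pi\Phi(-a)/e)$, where $\Phi$ is the normal distribution function. It lies in $(0,1)$ and solves
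$$
2a\big(c_0e/\pi+\Phi(-a)\big)=\Phi'(a).
$$
Implicit differentiation gives $a'(\pi)>0$, and the optimal value $v(\pi)$ has derivative $e^{a^2}\Phi(-a)/e>0$. Thus, for $\pi_0=1/2$ and $\pi_1=1/2+1/(8\sqrt n)$, both $a$ and $v$ differ by at least $s=c_2/\sqrt n$, where $c_2>0$ is an absolute constant. Take $M$ so large that, under either prior, $\lambda^*$ and $v^*$ are within $s/4$ of their limits with probability at least $7/8$.

Each evaluation reveals at most one new bit of $\omega$. The output of the algorithm is therefore a randomized function of $n$ independent Bernoulli($\pi$) variables. By Pinsker's inequality, its laws under the two priors are within total variation distance $1/4$. Under one of the priors, then, $\|\hat\lambda_n-a(\pi)\|\ge s/2$ with probability at least $3/8$, and so $\|\hat\lambda_n-\lambda^*\|\ge s/4$ with probability at least $1/4$. The same argument applies to $\hat v_n$, and (3) gives the bound on the excess variance. $\square$

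**Remark 2.** (i) These payoffs satisfy the assumptions of Theorem 1 with $A=2$ and $\kappa=0$. Their minimax error is therefore of exact order $1/n$.

(ii) Boundedness alone gives no uniform rate. Let $F^2=1+1\{\int g\,dX>0\}$, where $g$ has independent random signs on $M$ equal intervals. By symmetry, $\lambda^*=ag$ with $a>0$ independent of $M$ and $g$. Given its internal randomness, an algorithm has at most $2^n$ possible outputs, so $\mathbb E(\hat\lambda_n,g)^2\le2^n/M$. Its mean square error is thus at least $a^2-o(1)$ as $M\to\infty$.

### 3.3. Algorithm for the SAA-bisection method and importance sampling

**Algorithm 1.** SAA-bisection method for the optimal parameter

**Input:** budget $n$; functionals $H_1,H_2$; box $\Lambda$; constants $\alpha,L,K_0$.

**Initialization:** any $\lambda_0\in C$; $s=0$; $b_0=1$.

1. If $K_0b_s>n/2$, stop.
2. Put $\theta=-\lambda_s$. For each functional, each coordinate and each of the four parts, run the construction of Lemma 3 independently $\lfloor b_s2^{-\epsilon j/2}\rfloor$ times at each level $j\ge1$.
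3. Combine the results as in Lemma 4, estimate $\mathbb E_\theta F^2$, and form $\widehat\nabla_{b_s}f(\lambda_s)$.
4. Compute $\lambda_{s+1}$ and $b_{s+1}$ by (10), increase $s$ by one, and return to step 1.

**Output:** $\hat\lambda_n=\lambda_s$, averaged between monitoring dates if there are finitely many.

To price the derivative, average $F\,d\mathbb P_0/d\mathbb P_{\hat\lambda_n}$ over $n'$ new paths drawn from $\mathbb P_{\hat\lambda_n}$. This estimator is unbiased, and by Theorem 1 its variance is at most $(v^*-V^2+K/n)/n'$.

**Remark 3.** Theorem 1 bounds payoff evaluations and makes no claim about running time. It assumes that paths, packets and likelihood ratios are available exactly. For Brownian motion the packets are deterministic ramps, and for the variance gamma process they are compound Poisson processes.

### 3.4. Verifying the conditions

The sign conditions in (A1) always hold when $d=1$, whatever the jump activity. They also hold for independent coordinates, and for nonnegative linear combinations of independent factors. When $d=1$, the moment condition asks that $\varphi$ be finite on a neighborhood of $[-B-2\kappa,B+2\kappa]$.

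Let the asset prices be exponentials of the coordinates of $X$. Fixed-strike Asian and lookback options, basket options with positive weights, and their digital versions have nonnegative monotone payoffs. So (A3) is automatic, and one may take $\kappa=2$ for calls and $\kappa=0$ for puts and digitals. Down-and-out and up-and-in calls are monotone as well.

For an up-and-out or down-and-in call, write $F=G1_E$, where $G$ is the vanilla call and $E$ is a decreasing event. Take $H_1=G^2$ and $H_2=G^21_{E^c}$. Both are increasing, and
$$
G^2(x+s\mathbf 1)-G^2(x-s\mathbf 1)\le Kse^{2\|x\|_\infty},\qquad 0<s\le1,
$$
so (A3) follows from (4) after enlarging $A$. Barrier puts are treated in the same way. In all these examples, $A$ can be chosen independently of the monitoring dates, provided that the price stays bounded away from zero.

## 4. Conclusion

Under (A1)–(A3), the optimal time-dependent Esscher parameter and the optimal second moment can be estimated at rate $n^{-1/2}$ from $n$ payoff evaluations, with expected excess variance $O(1/n)$. The bounds are uniform in the number of monitoring dates, hold under continuous monitoring, and allow discontinuous payoffs. Their order is optimal for monotone payoffs of Brownian motion. We have not treated negatively dependent assets or bounded the full simulation cost.
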